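\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\gap}{\operatorname{gap}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Learning non-Markovian control at the Monte Carlo rate]{Learning Fully Non-Markovian Optimal Stochastic Control at the Monte Carlo Rate, with and without Dominating Training Laws}
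\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary: 65C05; Secondary: 93E20, 68T07}

\begin{abstract}
This paper is concerned with the neural approximation of the dynamic programming equation obtained by imbedding a non-Markovian control problem into the hitting-time skeleton of Brownian motion. For $m$ steps and $M$ training samples, Le\~ao, Ohashi, Scotti and Dias da Silva obtain a statistical error of order $M^{-2^{-(m-n+1)}}$ at date $n$, assuming that a training law dominates the transitions. We prove three results. First, without any domination, a scheme based on a pathwise Bellman residual has statistical error $M^{-1/2}$, up to logarithms and a polynomial factor in $m$. Approximation errors enter linearly, the width of the networks is unrestricted, and the estimate holds for all model parameters at once. It also bounds the excess cost of the learned control. Second, under domination, the backward scheme attains the exponent $1/2$ at every date when least squares is replaced by an $L^1$ fit to averaged targets. Third, some change of scheme is necessary: for least squares the exponent $2^{-(m-n+1)}$ is attained, even when all approximation errors vanish.
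\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The value process of a control problem with memory is a functional of the whole past. This happens for path-dependent stochastic differential equations, for equations with fractional noise, and for hedging under rough volatility. One way to compute it, developed in \cite{LOS}, is to observe the driving Brownian motion each time it moves by $\varepsilon$. The result is a dynamic programming equation with $m\asymp\varepsilon^{-2}$ steps, whose unknowns $\V_n$ are functions of the history up to date $n$. Since $m$ is large, the usefulness of an error estimate for this equation depends on how it deteriorates with $m$.

Le\~ao, Ohashi, Scotti and Dias da Silva \cite{LOSS} solve the equation by a version of the Hybrid-Now algorithm of Hur\'e, Pham, Bachouch and Langren\'e \cite{HPBL}. At each date, a control network is fitted to $M$ synthetic histories, and then a value network is fitted by least squares. For networks with $N$ neurons, outer weights of total size $\delta$ and inner weights of size $\eta$, their main result \cite[Theorem 4.1]{LOSS} bounds the $L^1$ error at date $n$, in probability, by a multiple of
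\begin{equation}\label{old}
\Big(\frac{\delta^4N\log M}{M}\Big)^{2^{-(m-n)}}+\Big(\frac{\delta^8\eta^6}{M}\Big)^{2^{-(m-n+1)}}+(\epsilon^{\rm val})^{2^{-(m-n+1)}}+(\epsilon^{\rm ctr})^{2^{-(m-n)}}.
\end{equation}
Here $\epsilon^{\rm val}$ is the $L^2$ approximation error of the value functions and $\epsilon^{\rm ctr}$ is the $L^1$ approximation error of an optimal feedback. Each additional step halves all the exponents, and the experiments in \cite{LOSS} use up to $m=342$ steps. The theorem concerns one fixed model, and it requires the transitions to have bounded densities with respect to a product training law. The noise and the state increment that it generates do not have such a joint density in the examples above; see Proposition \ref{degenerate}.

Exponents that do not depend on the horizon are known in neighbouring settings. The analysis of fitted value iteration in \cite{MS} assumes that the controlled laws are dominated by the training law, and it measures how well the function class approximates the Bellman images of all its own elements. The algorithm of \cite{XJ} only needs to approximate the optimal action-value function, but it still requires bounded densities. Random grids and weighted meshes \cite{Rust,BSZ} attain the rate $M^{-1/2}$ for Markov problems with regular transition densities on compact spaces. Direct optimization of a policy along fixed noise paths \cite{NJ} needs no densities. For that approach, \cite{BCSW} estimates the approximation error for degenerate diffusions, and \cite{HFG} obtains an excess cost of order $(\log M/M)^{1/4}$ over a smooth benchmark policy, with a stability constant that may grow geometrically with the horizon. These last results rest on approximating a feedback, and they do not produce approximations of the functions $\V_n$.

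Our purpose is to remove both the decaying exponents and the domination hypothesis, while keeping the networks of \cite{LOSS} and a single training sample for all models. We measure a function of the history by
\begin{equation}\label{intronorm}
\|f\|_n=\E\max_{a_0,\dots,a_{n-1}}\big|f(\text{history generated by the noise and by }a_0,\dots,a_{n-1})\big|.
\end{equation}
The Bellman operator is non-expansive for this seminorm, however singular the transitions are, and the seminorm can be estimated from noise paths alone. Theorem \ref{mainA} shows that networks $\widehat\V_n$ which minimize the empirical Bellman residual in (\ref{intronorm}) satisfy, in the three examples above and with probability at least $1-1/M$,
\begin{equation}\label{new}
\max_n\|\widehat\V_n-\V_n\|_n\le 2\sum_{n<m}\inf_\Phi\|\Phi-\V_n\|_n+C\,(1+\delta\eta R)\,m^{5/2}\,\frac{\log^{3/2}M}{\sqrt M}.
\end{equation}
The infimum is over the networks, $R$ bounds their inputs, and $C$ depends on the model and on the activation function. Twice the right-hand side bounds the excess cost of the associated control. The estimate holds simultaneously over a compact set of model parameters. It covers hedging with non-randomized strategies, for which \cite[Proposition 3.2]{LOSS} shows that no dominating law exists.

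Both sides of (\ref{new}) use a different norm from (\ref{old}). For a term-by-term comparison, Theorem \ref{mainB} returns to the dominated setting and keeps the backward recursion, the control networks and the error criterion of \cite{LOSS}. With a modified value update, it replaces (\ref{old}) by
\[
\delta\eta\,\frac{\log^{3/2}M}{\sqrt M}+\epsilon^{\rm val}+\epsilon^{\rm ctr}.
\]
One may ask whether a better analysis of the original scheme would have given the same result. Theorem \ref{mainC} shows that it would not. There are problems with bounded densities and no approximation error on which least squares has an error of order $M^{-2^{-(m-n+1)}}$.

Several ingredients are borrowed. Minimization of Bellman residuals goes back to \cite{SS}, and a training loss serves as an a posteriori error bound in \cite{HL}. Optimization over action sequences along a frozen noise path is the basic device of information relaxation duality \cite{Rogers,BSS}; see \cite{CMLY} for an algorithm built on it. We apply this device to the absolute residual, which yields two-sided estimates. Fits in $L^p$ to averaged targets appear in \cite{MS}, and the use of one set of innovations for all training states appears in \cite{Rust} and in the introduction of \cite{LOSS}. Our entropy estimate combines Maurey's sampling argument, as used in \cite{Barron}, with standard inequalities from \cite{LT}.

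The article proceeds as follows. Section \ref{prelim} recalls the imbedded problem and the scheme of \cite{LOSS}. Section \ref{assump} introduces our assumptions and verifies them in the examples. Section \ref{main} states the main results. Sections \ref{proofA}, \ref{proofB} and \ref{proofC} contain their proofs, and Section \ref{prooflem} proves the auxiliary lemmas.

\section{Preliminaries and a brief review of \cite{LOSS}}\label{prelim}
Throughout, $|\cdot|$ is the Euclidean norm and $M\ge4$. Unless stated otherwise, $C$ is a universal constant whose value may change between occurrences. For a class $\mathcal F$ of functions, $\mathcal N(\mathcal F,u)$ is the least number of sup-norm balls of radius $u$, centred in $\mathcal F$, that cover $\mathcal F$. A cover with arbitrary centres gives one with centres in $\mathcal F$ and twice the radius.

\subsection{The imbedded dynamic programming equation}
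Fix $\varepsilon\in(0,1)$ and a $d$-dimensional Brownian motion $B$. Let $T_0=0$, and let $T_n$ be the first time after $T_{n-1}$ at which some coordinate of $B-B(T_{n-1})$ has modulus $\varepsilon$. The variables
\[
\mathcal W_n=(\Delta T_n,\Delta A_n):=\big(T_n-T_{n-1},\,B(T_n)-B(T_{n-1})\big)
\]
are i.i.d., with a law $\nu$ on $\W=(0,\infty)\times[-\varepsilon,\varepsilon]^d$. Write $\mathcal A_n=(\mathcal W_1,\dots,\mathcal W_n)$. The action space $\A\subset\R^p$ and the parameter set $\Theta\subset\R^k$ are compact. A control is a sequence $u=(u_0,\dots,u_{m-1})$, where $u_n$ is an $\A$-valued Borel function of $\mathcal A_n$. With $\HH=\W\times\R^q$, the history of the state is
$\Xi_n=(\mathcal W_1,\Delta X_1,\dots,\mathcal W_n,\Delta X_n)\in\HH^n$, and $\HH^0$ is a point.

\medskip
\noindent\textbf{Assumption (E1):} There are Borel maps $F_n^\theta:\HH^n\times\A\times\W\to\R^q$ such that, in the model $\theta$, $\Delta X_{n+1}=F^\theta_n(\Xi_n,u_n,\mathcal W_{n+1})$.

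\medskip
\noindent\textbf{Assumption (T1):} The cost $\varphi:\R^q\to\R$ is Lipschitz and bounded. We normalize it so that $|\varphi|\le1$.

\medskip
Let $\bo_n^\theta(\bw,\ba)\in\HH^n$ be the history generated by the noise values $\bw\in\W^n$ and the actions $\ba\in\A^n$. Put $\V_m(w_1,y_1,\dots,w_m,y_m)=\varphi(x_0+\sum_jy_j)$, and let $J^\theta(u)=\E\,\V_m(\Xi_m)$ be the cost of $u$ in the model $\theta$. Define
\begin{equation}\label{bellman}
\bU^\theta_nf(\bo,a)=\int_\W f\big(\bo,w,F_n^\theta(\bo,a,w)\big)\,\nu(dw),\qquad \bT_n^\theta f(\bo)=\inf_{a\in\A}\bU_n^\theta f(\bo,a).
\end{equation}
The value functions are $\V_m^\theta=\V_m$ and $\V_n^\theta=\bT_n^\theta\V_{n+1}^\theta$, and $\V_0^\theta=\inf_uJ^\theta(u)$. The passage to continuous time is studied in \cite{LOS} and is not considered here.

\subsection{The networks}
Let $\psi$ be an activation function with Lipschitz constant $\|\psi\|>0$, and let $R\ge1$. Denote by $\mathcal S$ the set of functions
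\[
g(x)=c_0+\sum_{j=1}^Nc_j\psi(\langle v_j,x\rangle+b_j),\qquad |v_j|\le\eta,\quad\sum_{j=1}^N|c_j|\le\delta,\quad b_j,c_0\in\R,
\]
on the ball of radius $R$ in $\R^D$. Histories enter the networks through Borel maps $\iota_n$ from $\HH^n$ to this ball. The \emph{default inputs} have $D=m(1+d+q)$: the history is padded with zeros and projected on the ball. If the training data are bounded by $R$, as in \cite[Lemma 6.5]{LOSS}, the projection leaves them unchanged.

For $n<m$, the value class $\mathcal V(n)$ consists of the functions $g\circ\iota_n$, $g\in\mathcal S$, truncated to $[-1,1]$. We set $\mathcal V(m)=\{\V_m\}$. The control class $\mathcal C(n)$, assumed nonempty, consists of the $\A$-valued maps whose coordinates are ReLU networks $g\circ\iota_n$ as above followed by a fixed output layer. This layer is the identity or the projection on a closed interval. We write
\[
\Gamma:=1+\delta\eta R\max(1,\|\psi\|).
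\]

\subsection{The least-squares scheme}
Fix a model. Let $O_n^{(i)}$, $1\le i\le M$, be training histories drawn from a product law. Let $O_{n+1}^{(i),G}$ be obtained from $O_n^{(i)}$ by one step of (E1), with action $G(O_n^{(i)})$ and an independent noise $\mathcal W^{(i)}_{n+1}$. Starting from $\widehat\V_m=\V_m$, the scheme of \cite[Section 4.1]{LOSS} computes
\begin{equation}\label{LS}
\begin{split}
\hat a_n&\in\argmin_{G\in\mathcal C(n)}\frac1M\sum_{i=1}^M\widehat\V_{n+1}\big(O_{n+1}^{(i),G}\big),\\
\widetilde\V_n&\in\argmin_{f\in\mathcal S\circ\iota_n}\frac1M\sum_{i=1}^M\Big|\widehat\V_{n+1}\big(O_{n+1}^{(i),\hat a_n}\big)-f\big(O_n^{(i)}\big)\Big|^2,
\end{split}
\end{equation}
and obtains $\widehat\V_n$ by truncating $\widetilde\V_n$ at the level $\|\V_n\|_\infty$.

The estimate (\ref{old}) relies on Assumption H1 of \cite{LOSS}. It asks that, given the history and the action, $(\mathcal W_{n+1},\Delta X_{n+1})$ have a bounded density with respect to a product $\nu\otimes\mu$, and that this density not depend on the noise variable. Together with (E1), this is very restrictive.

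\begin{proposition}\label{degenerate}
Let $\mathcal W$ have law $\nu$ and let $f:\W\to\R^q$ be Borel. If $(\mathcal W,f(\mathcal W))$ has a density with respect to $\nu\otimes\mu$, then $f(\mathcal W)$ is almost surely an atom of $\mu$. If the density does not depend on the first variable, then $f(\mathcal W)$ is almost surely constant.
\end{proposition}
\begin{proof}
By Fubini's theorem, the set $\{(w,f(w)):\mu(\{f(w)\})=0\}$ is $\nu\otimes\mu$-null. In the second case $f(\mathcal W)$ is independent of $\mathcal W$, and hence of itself.
\end{proof}

The densities computed in \cite[Section 3]{LOSS} are those of the increment alone. They describe the problem fully when the dynamics depend on the past only through the increments. For this reason we state domination below as an alternative to (E1).

\section{Structural assumptions and the pathwise seminorm}\label{assump}
\subsection{Systems without a dominating law}
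Our first theorem uses the following hypothesis in place of H1.

\medskip
\noindent\textbf{Assumption (L1):} There are a constant $L\ge2$ and Borel functions $\mathsf L_n:\W^n\to[0,\infty)$ with $\E\,\mathsf L_n(\mathcal A_n)\le L$ such that
\[
|\bo_n^\theta(\bw,\ba)-\bo_n^{\theta'}(\bw,\ba')|\le\mathsf L_n(\bw)\,|(\theta,\ba)-(\theta',\ba')|,\qquad 0\le n\le m.
\]
Moreover, $\V_m$ and the maps $\iota_n$ are $L$-Lipschitz, and $\Theta\times\A^m$ lies in the ball of radius $L$.

\medskip
Only $\log L$ enters Theorem \ref{mainA}, and no regularity in the noise variable is needed. Here is a convenient criterion. Suppose that the increments $y_j$, $y_j'$ generated from the same $\bw$ by $(\theta,\ba)$ and $(\theta',\ba')$ satisfy
\begin{equation}\label{criterion}
|y_j-y'_j|\le K(\bw)\Big(|(\theta,\ba)-(\theta',\ba')|+\sum_{l<j}|y_l-y_l'|\Big),\qquad j\le n.
\end{equation}
Then, by induction, one can take $\mathsf L_n=(1+K)^n$. For a single model, (\ref{criterion}) with bounded $K$ is the Lipschitz condition H2 of \cite{LOSS}, imposed for all waiting times.

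The three examples of \cite{LOSS} are the following.
\begin{itemize}
\item[(a)] \emph{Path-dependent SDEs.} Here
$\Delta X_n=\alpha_\theta\,\Delta T_n+\sigma_\theta\,\Delta A_n$. The coefficients are evaluated at the current time, the past path and $u_{n-1}$. They are Lipschitz in $\theta$, in the path for the sup norm, and in the action, uniformly in time.
\item[(b)] \emph{Fractional noise.} Here $\Delta X_n=\varrho_\theta(X_{n-1},u_{n-1})\Delta T_n+\sigma\Delta B_n^H$ is scalar, $\varrho$ is jointly Lipschitz, and $\Delta B^H_n$ is a Borel function of $\mathcal A_n$.
\item[(c)] \emph{Hedging under rough volatility.} Here $X=(S,Y)$, $\Delta Y_n=u_{n-1}\Delta S_n$, and
\begin{align*}
\Delta S_n&=S_{n-1}\big(\mu_{\rm drift}\Delta T_n+\vartheta(e^{Z_{n-1}})\Delta A_n^1\big),\\
Z_n&=\varkappa+e^{-\beta T_n}(z_0-\varkappa)+\zeta W_n^H-\beta\zeta\sum_{j\le n}W^H_{j-1}e^{-\beta(T_n-T_{j-1})}\Delta T_j.
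\end{align*}
The function $\vartheta$ is bounded and Lipschitz, $\theta=(\mu_{\rm drift},\varkappa,\beta,\zeta)$ with $\beta>0$, and $W^H$ is the imbedded fractional Brownian motion of \cite[Lemma 2.1]{LOSS}, with $0<H<1/2$.
\end{itemize}

\begin{lemma}\label{examples}
Assume {\rm(T1)}, and let the maps $\iota_n$ be $m$-Lipschitz. Then examples {\rm(a)}, {\rm(b)} and {\rm(c)} satisfy {\rm(L1)} with $\log L\le Cm^2$, where $C$ depends on the data of the model but not on $m$ or $\varepsilon$.
\end{lemma}

We do not truncate the waiting times, and the drift and the volatility may vanish. The hedging loss has to be truncated so that (T1) holds.

Fix $\theta$. Call a function $f$ on $\HH^n$ \emph{regular} if $f(\bo_n^\theta(\bw,\ba))$ is bounded, Borel in $\bw$ and continuous in $\ba$. For such $f$, set
\[
\|f\|_{n,\theta}:=\E\max_{\ba\in\A^n}\big|f(\bo_n^\theta(\mathcal A_n,\ba))\big|.
\]
In particular $\|f\|_{0,\theta}=|f|$. Under (L1), the elements of $\mathcal V(n)$ are regular.

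\begin{lemma}\label{nonexp}
If $f,g$ are regular on $\HH^{n+1}$, then $\bT^\theta_nf$ and $\bT_n^\theta g$ are regular and
\[
\|\bT_n^\theta f-\bT_n^\theta g\|_{n,\theta}\le\|f-g\|_{n+1,\theta}.
\]
Moreover, $\E|f(\Xi_{n+1})|\le\|f\|_{n+1,\theta}$ under every control.
\end{lemma}
\begin{proof}
By (E1),
\[
\bU_n^\theta f\big(\bo_n^\theta(\bw,\ba),a\big)=\int f\big(\bo_{n+1}^\theta((\bw,w),(\ba,a))\big)\,\nu(dw).
\]
This is continuous in $(\ba,a)$ by dominated convergence, and $\A$ is compact, so $\bT_n^\theta f$ is regular. The same formula gives
\[
\max_\ba|\bT_n^\theta f-\bT_n^\theta g|\big(\bo^\theta_n(\bw,\ba)\big)\le\int\max_{\ba,a}|f-g|\big(\bo_{n+1}^\theta((\bw,w),(\ba,a))\big)\,\nu(dw),
\]
which we integrate in $\bw$. The last assertion holds because $\Xi_{n+1}=\bo_{n+1}^\theta(\mathcal A_{n+1},(u_0,\dots,u_n))$.
\end{proof}

Thus the value functions are regular, and we can define the approximation errors
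\[
\mathcal E_n^\theta:=\inf_{\Phi\in\mathcal V(n)}\|\Phi-\V_n^\theta\|_{n,\theta}.
\]

\begin{lemma}\label{universal}
Assume {\rm(E1)}, {\rm(T1)} and {\rm(L1)}. Take the default inputs, and suppose that $\psi$ is not a polynomial. Then, for all $\theta$ and $n$, $\mathcal E_n^\theta\to0$ as $N,\delta,\eta,R\to\infty$.
\end{lemma}

The proofs of Lemmas \ref{examples} and \ref{universal} are deferred to Section \ref{prooflem}.

\subsection{Systems with a dominating law}
In the second setting, (E1) is not assumed. The observation space $\HH$ is any Borel subset of a Euclidean space, and $\V_m$ is any Borel function on $\HH^m$ with $|\V_m|\le1$.

\medskip
\noindent\textbf{Assumption (D1):} There are probability measures $\mu_1,\dots,\mu_m$ on $\HH$ such that, given the history $\bo\in\HH^n$ and the action $a$, the next observation has law $r_n^\theta(\bo,a,z)\mu_{n+1}(dz)$. The densities are Borel and
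\[
0\le r_n^\theta\le\kappa,\qquad|r_n^\theta(\bo,a,z)-r_n^{\theta'}(\bo,a',z)|\le\kappa'\big(|a-a'|+|\theta-\theta'|\big).
\]

\medskip
In this setting $\bU_n^\theta f(\bo,a)=\int f(\bo,z)r_n^\theta(\bo,a,z)\mu_{n+1}(dz)$, while $\bT_n^\theta$ and $\V_n^\theta$ are defined as before. The training law is $\lambda_n=\mu_1\otimes\dots\otimes\mu_n$. Assumptions H0 and H1 of \cite{LOSS} imply (D1), with $\mu_n=\nu\otimes\mu$ and $\Theta$ a point. Assumption (D1) also covers problems in which only the increments are recorded.

\section{Monte Carlo schemes and rates of convergence}\label{main}
\subsection{Rate of convergence without domination}
The training sample consists of $M$ independent noise paths $\mathcal A_m^{(i)}=(\mathcal W_1^{(i)},\dots,\mathcal W^{(i)}_m)$. It does not depend on $\theta$. Let $\widehat\bU_n^\theta$ and $\widehat\bT_n^\theta$ be the operators (\ref{bellman}) with $\nu$ replaced by the empirical law of $\mathcal W_{n+1}^{(1)},\dots,\mathcal W_{n+1}^{(M)}$. For $\Phi=(\Phi_0,\dots,\Phi_m)$ in $\mathcal V:=\mathcal V(0)\times\dots\times\mathcal V(m)$, define the loss
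\begin{equation}\label{loss}
\widehat{\mathcal L}_n^\theta(\Phi):=\frac1M\sum_{i=1}^M\max_{\ba\in\A^n}\big|\Phi_n-\widehat\bT_n^\theta\Phi_{n+1}\big|\big(\bo_n^\theta(\mathcal A_n^{(i)},\ba)\big).
\end{equation}
Let $u^{\Phi,\theta}$ be a control such that, in the model $\theta$,
\[
u_n^{\Phi,\theta}\in\argmin_{a\in\A}\widehat\bU_n^\theta\Phi_{n+1}(\Xi_n,a),\qquad 0\le n<m.
\]
It exists by measurable selection, since the objective is continuous in $a$. Its cost is evaluated on fresh noise, with the training sample held fixed. For $t>0$, put
\[
\mathfrak s_M:=\frac{C\,\Gamma}{\sqrt M}\Big(\sqrt D\,\log^{3/2}M+\sqrt{(k+pm)\log(LM)}+\sqrt t\Big).
\]

\begin{theorem}\label{mainA}
Assume {\rm(E1)}, {\rm(T1)} and {\rm(L1)}. For a universal choice of $C$, with probability at least $1-me^{-t}$, the following statements hold for all $\theta\in\Theta$, $0\le n<m$ and $\tau\ge0$.
\begin{itemize}
\item[(i)] Every $\Phi\in\mathcal V$ satisfies
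\begin{align*}
\|\Phi_n-\V_n^\theta\|_{n,\theta}&\le\sum_{\ell=n}^{m-1}\big(\widehat{\mathcal L}_\ell^\theta(\Phi)+\mathfrak s_M\big),\\
J^\theta(u^{\Phi,\theta})-\V_0^\theta&\le2\sum_{\ell=0}^{m-1}\big(\widehat{\mathcal L}_\ell^\theta(\Phi)+\mathfrak s_M\big).
\end{align*}
\item[(ii)] If $\widehat\V$ minimizes $\sum_\ell\widehat{\mathcal L}^\theta_\ell$ over $\mathcal V$ up to an error $\tau$, then
\[
\|\widehat\V_n-\V_n^\theta\|_{n,\theta}\le\mathcal R^\theta:=2\sum_{\ell=0}^{m-1}\mathcal E_\ell^\theta+2m\,\mathfrak s_M+\tau,\qquad J^\theta(u^{\widehat\V,\theta})-\V_0^\theta\le2\mathcal R^\theta.
\]
\item[(iii)] If the networks are fitted backwards, each $\widehat\V_\ell$ minimizing $\widehat{\mathcal L}_\ell^\theta$ up to $\tau$ with $\widehat\V_{\ell+1}$ fixed, then
\[
\|\widehat\V_n-\V_n^\theta\|_{n,\theta}\le\sum_{\ell=n}^{m-1}2^{\ell-n}\big(\mathcal E_\ell^\theta+2\mathfrak s_M+\tau\big).
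\]
\end{itemize}
\end{theorem}

The proof is given in Section \ref{proofA}. Estimate (\ref{new}) follows from (ii) and Lemma \ref{examples}, with $t=m+\log M$. Part (i) applies to the output of any training procedure, whether or not it has found a minimizer.

\begin{remark}\label{barron}
By Lemma \ref{universal}, the scheme is consistent when $N,\delta,\eta,R\to\infty$, $\tau\to0$ and $\delta\eta R=o(\sqrt M/\log^{3/2}M)$. No upper bound on $N$ is needed. Suppose that each $\V_n^\theta$ is a uniform limit, on the reachable histories, of networks with the given $\delta,\eta$ and arbitrary widths. Then $\mathcal E_n^\theta\le4\Gamma/\sqrt N$ by {\rm(\ref{maurey})} below, so $N=M$ gives a total error of order $M^{-1/2}\log^{3/2}M$. The exponent $1/2$ cannot be increased, since for $m=1$ and a single action $\widehat\V_0$ is a sample mean.
\end{remark}

\begin{remark}
Theorem \ref{mainA} concerns the sample size. As in \cite{LOSS}, we do not bound the cost of the nonconvex minimization, nor the network size that a given model requires. The loss pairs every training path with every training innovation, which gives $M^2$ pairs per date. In examples {\rm(b)} and {\rm(c)} one can feed the networks with the noise history and the current state. The residual then depends on $\ba$ only through one real number, $X_n$ or the wealth $Y_n$, and the maximum in {\rm(\ref{loss})} is one-dimensional. In example {\rm(a)} this maximum is a deterministic control problem in $pn$ variables, which may be expensive.
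\end{remark}

\subsection{Rate of convergence under domination}
Assume (D1). Draw $M$ independent histories $O_m^{(i)}=(\mathcal Z_1^{(i)},\dots,\mathcal Z_m^{(i)})$ with law $\lambda_m$, let $O^{(i)}_n$ be their initial segments, and set
\[
\widehat\bU_n^\theta f(\bo,a)=\frac1M\sum_{l=1}^Mr_n^\theta\big(\bo,a,\mathcal Z_{n+1}^{(l)}\big)f\big(\bo,\mathcal Z_{n+1}^{(l)}\big).
\]
Starting from $\widehat\V_m^\theta=\V_m$, perform the following steps for $n=m-1,\dots,0$, each up to an error $M^{-1/2}$.
\begin{enumerate}
\item Control update:
\[
\hat a_n^\theta\in\argmin_{G\in\mathcal C(n)}\frac1M\sum_{i=1}^Mr_n^\theta\big(O_n^{(i)},G(O_n^{(i)}),\mathcal Z_{n+1}^{(i)}\big)\,\widehat\V^\theta_{n+1}\big(O_{n+1}^{(i)}\big).
\]
\item Value update:
\[
\widehat\V_n^\theta\in\argmin_{\Phi\in\mathcal V(n)}\frac1M\sum_{i=1}^M\Big|\Phi\big(O_n^{(i)}\big)-\widehat\bU_n^\theta\widehat\V^\theta_{n+1}\big(O_n^{(i)},\hat a_n^\theta(O_n^{(i)})\big)\Big|.
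\]
\end{enumerate}
The first step is the importance sampling update of \cite[Section 4.2]{LOSS}. The second differs from theirs in its loss and in its averaged targets. With $Q_n^\theta=\bU_n^\theta\V_{n+1}^\theta$, let
\begin{align*}
\mathcal E_n^{{\rm val},\theta}&=\inf_{\Phi\in\mathcal V(n)}\|\Phi-\V_n^\theta\|_{L^1(\lambda_n)},\\
\mathcal E_n^{{\rm ctr},\theta}&=\inf_{G\in\mathcal C(n)}\int\big[Q_n^\theta(\bo,G(\bo))-\V_n^\theta(\bo)\big]\lambda_n(d\bo).
\end{align*}

\begin{theorem}\label{mainB}
Assume {\rm(D1)}. There is a constant $C'$, depending only on $\kappa,\kappa',\A$ and $\Theta$, such that with probability at least $1-me^{-t}$, for all $\theta\in\Theta$ and $0\le n<m$,
\[
\|\widehat\V_n^\theta-\V_n^\theta\|_{L^1(\lambda_n)}\le\sum_{\ell=n}^{m-1}(6\kappa)^{\ell-n}\Big(\mathcal E_\ell^{{\rm val},\theta}+2\mathcal E_\ell^{{\rm ctr},\theta}+C'\,\Gamma\,\frac{\sqrt D\log^{3/2}M+\sqrt t}{\sqrt M}\Big).
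\]
\end{theorem}

The proof is given in Section \ref{proofB}.

\begin{remark}
The left-hand side is the error estimated in \cite[Theorem 4.1]{LOSS}. For bounded training data we have $\mathcal E_\ell^{{\rm val},\theta}\le\epsilon^{\rm val}$. We also have $\mathcal E_\ell^{{\rm ctr},\theta}\le\kappa'\epsilon^{\rm ctr}$, because $Q^\theta_\ell$ is $\kappa'$-Lipschitz in the action. So both approximation errors of {\rm(\ref{old})} now appear to the first power. For $\delta,\eta\ge1$, whenever the second term of {\rm(\ref{old})} tends to zero, our statistical term is of smaller order. We need neither H2, nor regularity of the density in the history, nor the existence of an optimal feedback. In contrast with Theorem \ref{mainA}{\rm(ii)}, the constant is exponential in $m-n$.
\end{remark}

\subsection{A lower bound for the least-squares scheme}
In the next theorem the networks have ReLU activation and are fed with the history of the increments. The output layer of the controls is the projection on $[0,1]$.

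\begin{theorem}\label{mainC}
Let $m\ge2$. There are $c>0$ and $M_0$, depending only on $m$, with the following property. For all $M\ge M_0$, $N\ge1$ and $\delta,\eta\ge1$, there is a control problem with $\A=[0,1]$ and increments in the unit ball of $\R^4$ such that:
\begin{itemize}
\item[(i)] {\rm(E1)} and {\rm(T1)} hold, the dynamics depend on the past only through the increments, and the increments satisfy {\rm(D1)} with $\kappa=4$ and $\kappa'=1$;
\item[(ii)] for every $n<m$, the function $\V_n$ and an optimal feedback are represented exactly by the networks on the support of $\lambda_n$;
\item[(iii)] with probability at least $c$, every output of {\rm(\ref{LS})}, with the minimizations performed up to an error $1/M$, satisfies
\[
\|\widehat\V_n-\V_n\|_{L^1(\lambda_n)}\ge c\,M^{-2^{-(m-n+1)}}\quad(1\le n<m),\qquad|\widehat\V_0-\V_0|\ge c\,M^{-2^{-m}}.
\]
\end{itemize}
\end{theorem}

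The proof is given in Section \ref{proofC}. On the same problems and with the same networks, the error in Theorem \ref{mainB} is of order $\delta\eta M^{-1/2}\log^{3/2}M$.

\begin{remark}
The problem depends on $M$, as is usual for worst-case lower bounds. The theorem therefore rules out a better exponent in any estimate for {\rm(\ref{LS})} whose constants depend only on $m$, on the networks and on the constants in {\rm(D1)} and {\rm(T1)}. Its training laws depend on the date, which is allowed in \cite{HPBL}. Its increments take finitely many values, so they do not satisfy H2 of \cite{LOSS}, although their densities are Lipschitz in the action.
\end{remark}

\subsection{Adaptive model learning}
The events in Theorems \ref{mainA} and \ref{mainB} do not depend on $\theta$. One training sample, of a size chosen in advance, therefore serves any number of recalibrations. The parameter estimates may even depend on that sample.

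\begin{proposition}
On the event of Theorem \ref{mainA}, let $\widehat\V$ be as in part {\rm(ii)} for an arbitrary estimate $\hat\theta\in\Theta$ of the true parameter $\theta^\star\in\Theta$. Regard $\hat u=u^{\widehat\V,\hat\theta}$ as a function of the noise. Then
\[
|\widehat\V_0-\V_0^{\theta^\star}|\le\mathcal R^{\hat\theta}+\mathsf d,\qquad J^{\theta^\star}(\hat u)-\V_0^{\theta^\star}\le2\mathcal R^{\hat\theta}+2\mathsf d,
\]
where $\mathsf d:=\sup_u|J^{\hat\theta}(u)-J^{\theta^\star}(u)|\le L^2|\hat\theta-\theta^\star|$.
\end{proposition}
\begin{proof}
Passing from $\hat\theta$ to $\theta^\star$ changes the cost of each control, and hence the value, by at most $\mathsf d$. The bound on $\mathsf d$ follows from (L1).
\end{proof}

\section{Proof of Theorem \ref{mainA}}\label{proofA}
We need two auxiliary results, which are proved in Section \ref{prooflem}. The first is an entropy bound in the sup norm. The choice of norm matters, because sup-norm covers pass through the maximum over $\ba$ at no cost.

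\begin{lemma}\label{entropy}
Let $\pi_I$ be the projection on a closed interval $I\subset[-A,A]$, where $A\ge1$. For every width $N$ and every $0<u\le1$,
\[
\log\mathcal N(\pi_I\circ\mathcal S,A\Gamma u)\le CDu^{-2}\log(2/u).
\]
\end{lemma}

\begin{lemma}\label{deviation}
Let $P_M$ be the empirical law of $M$ independent variables with law $P$. Let $g_{v,\gamma}$ be measurable functions bounded by $A$, where $\gamma$ ranges over an arbitrary set and $v$ over a subset of the ball of radius $L\ge2$ in $\R^{k'}$. Suppose that, for some $H\ge1$ and some measurable function $K$,
\[
\log\mathcal N(\{g_{v,\gamma}\}_\gamma,Au)\le Hu^{-2}\log(2/u),\qquad|g_{v,\gamma}-g_{v',\gamma}|\le AK|v-v'|,
\]
for all $v,v',\gamma$ and $0<u\le1$. Then
\[
\E\sup_{v,\gamma}|P_Mg_{v,\gamma}-Pg_{v,\gamma}|\le\frac{CA}{\sqrt M}\Big(\sqrt H\log^{3/2}M+\sqrt{k'\log(LM)}\Big)+\frac{2A\,PK}{L^2M}.
\]
\end{lemma}

The network classes are totally bounded, and all the quantities below are continuous in $(\theta,\ba)$. Our suprema can thus be taken over countable sets, and they are measurable.

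Define the exact residual and the one-step sampling error by
\begin{align*}
\mathcal L_n^\theta(\Phi)&:=\|\Phi_n-\bT_n^\theta\Phi_{n+1}\|_{n,\theta},\\
\zeta_n(\bw)&:=\sup_{\theta,\ba,a}\ \sup_{\Psi\in\mathcal V(n+1)}\big|(\widehat\bU_n^\theta-\bU_n^\theta)\Psi\big(\bo_n^\theta(\bw,\ba),a\big)\big|,
\end{align*}
and let $\bar\zeta_n=\int\zeta_n\,d\nu^{\otimes n}$.

\begin{lemma}\label{uniform}
With probability at least $1-me^{-t}$,
\[
|\widehat{\mathcal L}_n^\theta(\Phi)-\mathcal L_n^\theta(\Phi)|+\bar\zeta_n\le\mathfrak s_M\qquad\text{for all }n<m,\ \theta\in\Theta,\ \Phi\in\mathcal V.
\]
\end{lemma}
\begin{proof}
Fix $n$, and let $\mathfrak s_M^0$ denote $\mathfrak s_M$ with $C=1$ and $t=0$. Set
\[
g_{\theta,\Phi}(\bw)=\max_{\ba\in\A^n}|\Phi_n-\bT_n^\theta\Phi_{n+1}|\big(\bo_n^\theta(\bw,\ba)\big)\in[0,2].
\]
Let $P=\nu^{\otimes n}$, and let $P_M$ be the empirical law of the $\mathcal A_n^{(i)}$. Then $Pg_{\theta,\Phi}=\mathcal L_n^\theta(\Phi)$. Also, $\widehat\bT_n^\theta\Phi_{n+1}$ and $\bT_n^\theta\Phi_{n+1}$ differ by at most $\zeta_n(\bw)$ at $\bo_n^\theta(\bw,\ba)$. Hence the left-hand side in the lemma is at most
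\[
S_n:=\sup_{\theta,\Phi}|P_Mg_{\theta,\Phi}-Pg_{\theta,\Phi}|+P_M\zeta_n+\bar\zeta_n.
\]

Consider the first term. Since $\bT_n^\theta$ is non-expansive in the sup norm,
\[
\|g_{\theta,\Phi}-g_{\theta,\Phi'}\|_\infty\le\|\Phi_n-\Phi_n'\|_\infty+\|\Phi_{n+1}-\Phi'_{n+1}\|_\infty.
\]
Every element of $\mathcal V(n)$ and $\mathcal V(n+1)$ is $\Gamma L$-Lipschitz, so (L1) gives
\[
|g_{\theta,\Phi}(\bw)-g_{\theta',\Phi}(\bw)|\le\Gamma L\Big(\mathsf L_n(\bw)+\int\mathsf L_{n+1}(\bw,w)\,\nu(dw)\Big)|\theta-\theta'|.
\]
By Lemma \ref{entropy}, we may apply Lemma \ref{deviation} with $v=\theta$, $A=2\Gamma$, $H=CD$ and $PK\le L^2$. The first term therefore has expectation at most $C\mathfrak s_M^0$.

Next fix $\bw$, and apply Lemma \ref{deviation} to the sample $(\mathcal W_{n+1}^{(i)})_i$ and the functions
\[
w\longmapsto\Psi\big(\bo_{n+1}^\theta((\bw,w),(\ba,a))\big).
\]
We take $v=(\theta,\ba,a)$, $k'\le k+pm$, $A=\Gamma$, $H=CD$ and $K=L\,\mathsf L_{n+1}(\bw,\cdot)$. Integrating the resulting bound in $\bw$ gives $\E\bar\zeta_n\le C\mathfrak s_M^0$. The random function $\zeta_n$ depends only on $(\mathcal W_{n+1}^{(i)})_i$, which is independent of $(\mathcal A_n^{(i)})_i$. So $\E P_M\zeta_n=\E\bar\zeta_n$, and $\E S_n\le C\mathfrak s_M^0$.

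Replacing one training path changes the three terms of $S_n$ by at most $2/M$, $4/M$ and $2/M$. By the bounded differences inequality \cite{McD}, $S_n\le\E S_n+\sqrt{32t/M}$ with probability at least $1-e^{-t}$. A union bound over $n$ finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{mainA}:} We work on the event of Lemma \ref{uniform}, fix $\theta$ and drop it from the notation.

(i) By Lemma \ref{nonexp},
\begin{equation}\label{rec}
\|\Phi_n-\V_n\|_n\le\mathcal L_n(\Phi)+\|\Phi_{n+1}-\V_{n+1}\|_{n+1}.
\end{equation}
Since $\Phi_m=\V_m$, we get $\|\Phi_n-\V_n\|_n\le\sum_{\ell\ge n}\mathcal L_\ell(\Phi)$, which gives the first inequality.

Now run $u=u^\Phi$ on fresh noise. By the definitions of $u_n$ and $\zeta_n$,
\[
\E[\Phi_{n+1}(\Xi_{n+1})\mid\mathcal A_n]=\bU_n\Phi_{n+1}(\Xi_n,u_n)\le\bT_n\Phi_{n+1}(\Xi_n)+2\zeta_n(\mathcal A_n).
\]
The last assertion of Lemma \ref{nonexp} then yields
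\[
\E\,\Phi_{n+1}(\Xi_{n+1})\le\E\,\Phi_n(\Xi_n)+\mathcal L_n(\Phi)+2\bar\zeta_n.
\]
Sum over $n$ and use $\Phi_0\le\V_0+\sum_n\mathcal L_n(\Phi)$. This gives
\[
J(u)-\V_0\le2\sum_{n<m}\big(\mathcal L_n(\Phi)+\bar\zeta_n\big)\le2\sum_{n<m}\big(\widehat{\mathcal L}_n(\Phi)+\mathfrak s_M\big).
\]

(ii) Lemma \ref{nonexp} also gives the converse estimate
\begin{equation}\label{conv}
\mathcal L_n(\Phi)\le\|\Phi_n-\V_n\|_n+\|\Phi_{n+1}-\V_{n+1}\|_{n+1}.
\end{equation}
Hence $\sum_n\widehat{\mathcal L}_n(\widehat\V)\le\tau+m\mathfrak s_M+2\sum_n\mathcal E_n$, and we conclude by (i).

(iii) Let $e_n=\|\widehat\V_n-\V_n\|_n$. By (\ref{conv}) and two applications of Lemma \ref{uniform}, $\mathcal L_n(\widehat\V)\le\mathcal E_n+e_{n+1}+2\mathfrak s_M+\tau$. Then (\ref{rec}) gives $e_n\le2e_{n+1}+\mathcal E_n+2\mathfrak s_M+\tau$, and $e_m=0$. \qed

\section{Proof of Theorem \ref{mainB}}\label{proofB}
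In this section, $C'$ denotes constants that depend only on $\kappa,\kappa',\A$ and $\Theta$. Fix $n$. For $G\in\mathcal C(n)$, $\Phi\in\mathcal V(n)$ and $\Psi\in\mathcal V(n+1)$, consider the three families
\begin{align*}
(\bo,z)&\longmapsto r_n^\theta(\bo,G(\bo),z)\Psi(\bo,z),\\
\bo&\longmapsto|\Phi(\bo)-\bU_n^\theta\Psi(\bo,G(\bo))|,\\
z&\longmapsto r_n^\theta(\bo,a,z)\Psi(\bo,z)\qquad(\bo\text{ fixed}).
\end{align*}
They are bounded by $C'$. They are $C'$-Lipschitz in $(\theta,a)$, and in $(G,\Phi,\Psi)$ for the sup norm. Since $\A$ is bounded, each coordinate of $G$ is a network projected on a fixed bounded interval. So Lemma \ref{entropy} applies to these coordinates, as well as to $\Phi$ and $\Psi$.

Let $S^1$, $S^2$ and $\zeta'(\bo)$ be the uniform deviations of the three families for the samples $(O_{n+1}^{(i)})_i$, $(O_n^{(i)})_i$ and $(\mathcal Z_{n+1}^{(i)})_i$, respectively. By Lemma \ref{deviation}, each has expectation at most $C'\Gamma\sqrt{D/M}\log^{3/2}M$. The function $\zeta'$ is independent of $(O_n^{(i)})_i$, so the same bound holds for
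\[
S:=S^1+S^2+\frac1M\sum_{i=1}^M\zeta'(O_n^{(i)})+M^{-1/2}.
\]
Replacing one training history changes $S$ by at most $C'/M$. Thus, with probability at least $1-me^{-t}$,
\begin{equation}\label{Sbound}
S\le C'\Gamma M^{-1/2}\big(\sqrt D\log^{3/2}M+\sqrt t\big)\qquad\text{for every }n.
\end{equation}

Fix $\theta$ and drop it from the notation. Write $\|\cdot\|$ for the norm of $L^1(\lambda_n)$, and set
\[
e_n=\|\widehat\V_n-\V_n\|,\qquad\overline Q=\bU_n\widehat\V_{n+1},\qquad\overline V(\bo)=\overline Q(\bo,\hat a_n(\bo)).
\]
The objectives in the two steps are uniformly within $S-M^{-1/2}$ of $\int\overline Q(\bo,G(\bo))\lambda_n(d\bo)$ and $\|\Phi-\overline V\|$, respectively. Therefore
\begin{align}
\int\overline V\,d\lambda_n&\le\inf_G\int\overline Q(\bo,G(\bo))\,\lambda_n(d\bo)+2S,\label{B1}\\
\|\widehat\V_n-\overline V\|&\le\inf_\Phi\|\Phi-\overline V\|+2S.\label{B2}
\end{align}
Since $r_n\le\kappa$, we have $\|\sup_a|\overline Q-Q_n|(\cdot,a)\|\le\kappa e_{n+1}$. The function $Q_n(\cdot,\hat a_n)-\V_n$ is nonnegative, so its norm equals its integral. By (\ref{B1}), this integral is at most $\mathcal E_n^{\rm ctr}+2\kappa e_{n+1}+2S$. Hence
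\[
\|\overline V-\V_n\|\le\mathcal E_n^{\rm ctr}+3\kappa e_{n+1}+2S.
\]
By (\ref{B2}) and the triangle inequality,
\[
e_n\le\mathcal E_n^{\rm val}+2\|\overline V-\V_n\|+2S\le6\kappa e_{n+1}+\mathcal E_n^{\rm val}+2\mathcal E_n^{\rm ctr}+6S.
\]
The theorem follows from (\ref{Sbound}) by iteration, starting from $e_m=0$. \qed

\section{Proof of Theorem \ref{mainC}}\label{proofC}
The mechanism is as follows. An error of size $\sigma$ in the next value function creates a spurious gain at a frequent state. The control network spends part of its weight budget on this gain, and so acts wrongly at a rare state of mass $\sigma$. Least squares then spends part of the budget of the value network on fitting the rare state. This costs an error of size $\sqrt\sigma$ at the frequent states, and the cycle repeats.

\subsection{The control problem}
For $1\le n\le m$, set
\[
s_n=M^{-2^{-(m-n+1)}},\qquad\beta_n=8^{n-m},\qquad\omega_n=\sqrt{1-\beta_n^2}.
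\]
Thus $s_n^2=s_{n+1}$, $s_m=M^{-1/2}$ and $\omega_m=0$. Let $e_1,\dots,e_4$ be the canonical basis of $\R^4$. At a date $1\le n<m$, the increment takes one of the values
\[
0,\qquad\frac{s_ne_1}{\delta\eta},\qquad\frac{e_2}{\delta\eta},\qquad\frac{e_3}{\delta\eta},
\]
which we label $0,1,2,3$. At date $m$ we use the same formulas, except that label $3$ stands for $e_4$. Let $x_0=0$, and let $\varphi(x)$ be the projection of $x_4$ on $[0,1]$. The cost is then $1$ if the last label is $3$, and $0$ otherwise. The law $\mu_n$ gives mass $s_n^2$ to label $2$ and mass $(1-s_n^2)/3$ to each other label. We identify histories with sequences of labels.

Let $U_n$ be the distribution function of $\Delta T_n$ evaluated at $\Delta T_n$; it is uniform on $(0,1)$. The label at date $1$ equals $1$, whatever the action. For $1\le n<m$, the label at date $n+1$ is $1$ if $U_{n+1}\le P_1$, it is $3$ if $P_1<U_{n+1}\le P_1+P_3$, and it is $0$ otherwise. The probabilities depend on the current label and on the action $a$:
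\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\text{label at date }n&P_1&P_3\\\hline
0&0&a/4\\
1&0&a/4+s_n\omega_n/\beta_{n+1}\\
2&0&(1-a)/4\\
3&a/4&1/8-a\,s_{n+1}\omega_{n+1}/(4\beta_{n+1})
\end{array}
\]
Put $P_0=1-P_1-P_3$. Any other value of the current increment is treated as label $0$. For large $M$ these are probabilities, with slopes in $a$ of modulus at most $1/4$, and labels $0,1,3$ have training mass at least $1/4$. This proves (i).

By backward induction, for $1\le n\le m$ the value function depends only on the last label, and its four values are
\begin{equation}\label{values}
\V_n=(0,\ s_n\omega_n,\ 0,\ \beta_n).
\end{equation}
Indeed, if this holds at date $n+1$, then $Q_n=P_1s_{n+1}\omega_{n+1}+P_3\beta_{n+1}$. By the table, $Q_n$ is the right-hand side of (\ref{values}) plus
\begin{equation}\label{gaps}
\gap_n(\cdot,a):=\big(2\beta_na,\ 2\beta_na,\ 2\beta_n(1-a),\ 0\big).
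\end{equation}
So $(0,0,1,0)$ is an optimal feedback, and $\V_0=s_1\omega_1$.

\begin{lemma}\label{geometry}
Let $1\le n<m$. For every network $g\in\mathcal S$ and every history $\bh$ of length $n-1$, the values $g_j=g(\bh,j)$ satisfy
\begin{equation}\label{ellipsoid}
\Big(\frac{g_1-g_0}{s_n}\Big)^2+(g_2-g_0)^2+(g_3-g_0)^2\le1.
\end{equation}
Conversely, every function of the last label which satisfies {\rm(\ref{ellipsoid})} is represented by a network.
\end{lemma}
\begin{proof}
Take one neuron, and let $v^1,v^2,v^3$ be its weights on the first three coordinates of the last increment. Since ReLU is $1$-Lipschitz, the three quantities squared in (\ref{ellipsoid}) have modulus at most $|v^j|/(\delta\eta)$ for this neuron. They form a vector of norm at most $1/\delta$. Summing with the outer weights gives (\ref{ellipsoid}).

Conversely, (\ref{ellipsoid}) says that the four values come from an affine function of the last increment with gradient of norm at most $\delta\eta$. On a bounded set, such a function is represented by one neuron with a large bias, together with $c_0$.
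\end{proof}

Since $\omega_n^2+\beta_n^2=1$, both (\ref{values}) and $(0,0,1,0)$ satisfy (\ref{ellipsoid}). At date $0$ the networks are arbitrary constants. This proves (ii).

\subsection{The empirical problems}
Let $1\le n<m$. For a history $\bo$ of length $n$, let $N_\bo$ be the number of indices $i$ with $O_n^{(i)}=\bo$, and put $\hat\lambda_n(\bo)=N_\bo/M$. Let $\mathbb F_\bo$ be the empirical distribution function of the corresponding variables $U_{n+1}^{(i)}$. Let $\widehat Q_n(\bo,a)$ be the average, over these indices, of $\widehat\V_{n+1}$ at the next history simulated with action $a$. Up to an additive constant in the second, the two objectives in (\ref{LS}) are
\begin{equation}\label{objectives}
\int\widehat Q_n(\bo,G(\bo))\,\hat\lambda_n(d\bo)\qquad\text{and}\qquad\big\|f-\widehat Q_n(\cdot,\hat a_n)\big\|_{L^2(\hat\lambda_n)}^2.
\end{equation}
For large $M$, the smallest atom of $\lambda_n$ has mass
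\begin{equation}\label{atoms}
\prod_{j=1}^ns_j^2=\frac{s_{n+1}^2}{s_1^2}\ge\frac1{Ms_1^2},\qquad 0\le n<m.
\end{equation}

Put $\gamma(x)=16x(1-x)$. For $\tau\in(0,1)$, let $\Omega_\tau$ be the event that, for all $1\le n<m$ and all $\bo$ of length $n$,
\[
\Big|\frac{\hat\lambda_n(\bo)}{\lambda_n(\bo)}-1\Big|<\tau,\qquad\sup_{0\le x\le1}\big|\sqrt{N_\bo}\,(\mathbb F_\bo(x)-x)-\gamma(x)\big|<\tau.
\]
Its probability does not depend on $N,\delta,\eta$, and we claim that
\begin{equation}\label{positive}
\liminf_{M\to\infty}\mathbb P(\Omega_\tau)>0.
\end{equation}
There are fewer than $4^m$ histories, and $\E N_\bo\to\infty$ for each of them by (\ref{atoms}). So the first conditions hold with probability tending to one. Given the training labels, the functions $\mathbb F_\bo$ are independent. By Donsker's theorem, each $\sqrt{N_\bo}(\mathbb F_\bo(x)-x)$ converges in law to a Brownian bridge. The bridge gives positive probability to every uniform neighbourhood of $\gamma$, because $\gamma$ is smooth and vanishes at $0$ and $1$. This proves (\ref{positive}).

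The rest of the argument is deterministic. Consider any sequence of instances in which $M\to\infty$, $\tau\to0$ and the sample belongs to $\Omega_\tau$. The values of $N,\delta,\eta$ and the approximate minimizers are arbitrary. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence. We shall find $c'>0$, depending only on $m$, such that
\begin{equation}\label{goal}
\liminf\frac{\|\widehat\V_n-\V_n\|_{L^1(\lambda_n)}}{s_{\max(n,1)}}\ge c',\qquad0\le n<m.
\end{equation}
It follows that there are $\tau$ and $M_0$ such that all these ratios are at least $c'/2$ on $\Omega_\tau$ for $M\ge M_0$. Otherwise one could select a sequence that violates (\ref{goal}). Together with (\ref{positive}), this proves (iii).

\subsection{The induction}
Call a history \emph{common} if it does not contain the label $2$. A common history of length $n$ has mass $3^{-n}+o(1)$, and the other histories have total mass $o(1)$. On $\Omega_\tau$, the empirical transition frequencies $\widehat P_j$ satisfy
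\begin{equation}\label{freq}
\sup_a|\widehat P_j(\bo,a)-P_j(\bo,a)|=O\big((M\lambda_n(\bo))^{-1/2}\big).
\end{equation}
As a function of $\bo$, the right-hand side has $L^2(\lambda_n)$ norm $O(M^{-1/2})$.

Write $E_n=\widehat Q_n-Q_n$. For $1\le n<m$, let $(\mathrm I_n)$ be the statement that there is $\alpha_n>0$, depending only on $m$ and $n$, such that
\begin{align}
&\big\|\sup\nolimits_a|E_n(\cdot,a)|\big\|_{L^2(\lambda_n)}=O(s_{n+1}),\label{I1}\\
&|E_n((\bh,j),a)-E_n((\bh,j),0)|\le s_{n+1}\big(O(a)+o(1)\big),\qquad j=0,1,\label{I2}\\
&E_n((\bh,3),a)-E_n((\bh,3),0)=s_{n+1}\big(-\alpha_na+o(1)\big).\label{I3}
\end{align}
The last two relations are required for all common $\bh$ of length $n-1$, uniformly in $a$.

\begin{lemma}
Statement $(\mathrm I_{m-1})$ holds.
\end{lemma}
\begin{proof}
Since $\widehat\V_m=\V_m$, relation (\ref{I1}) follows from (\ref{freq}). At a common history $\bo$, the definition of $\Omega_\tau$ gives
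\[
E_{m-1}(\bo,a)=3^{(m-1)/2}s_m\big(\gamma(P_1+P_3)-\gamma(P_1)+o(1)\big).
\]
This implies (\ref{I2}), since $\gamma$ is Lipschitz. At label $3$ we have $P_1=a/4$ and $P_3=1/8$, and $\gamma(a/4+1/8)-\gamma(a/4)=7/4-a$. So (\ref{I3}) holds with $\alpha_{m-1}=3^{(m-1)/2}$.
\end{proof}

\begin{lemma}[The control step]\label{controlstep}
Assume $(\mathrm I_n)$, and let $\mathbf 1_2$ be the indicator that the last label is $2$. There is $\rho>0$, depending only on $m$ and $n$, such that
\[
\big\|\widehat Q_n(\cdot,\hat a_n)-\V_n-\rho\mathbf 1_2\big\|_{L^2(\lambda_n)}=o(s_n).
\]
\end{lemma}
\begin{proof}
Put $\sigma=s_{n+1}=s_n^2$. Up to a constant, the first objective in (\ref{objectives}) is
\[
\mathcal J(G)=\int\gap_n(\bo,G(\bo))\,\hat\lambda_n(d\bo)+\int\big[E_n(\bo,G(\bo))-E_n(\bo,0)\big]\,\hat\lambda_n(d\bo),
\]
and $\hat a_n$ minimizes it up to $1/M=o(\sigma)$. By (\ref{I1}), the second integral is $O(\sigma)$ uniformly in $G$. By the Cauchy--Schwarz inequality, the histories that are not common contribute $o(\sigma)$ to it.

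Comparing $\hat a_n$ with the optimal feedback, we obtain $\int\gap_n(\cdot,\hat a_n)\,d\lambda_n=O(\sigma)$. By (\ref{atoms}), every history $(\bh,j)$ with $j\in\{0,1\}$ has mass at least $\sigma/(4s_1^2)$. In view of (\ref{gaps}), it follows that
\begin{equation}\label{anchor}
\max_\bh\max_{j=0,1}\hat a_n(\bh,j)=O(s_1^2)=o(1),\qquad\int_{\{j\in\{0,1\}\}}\gap_n(\cdot,\hat a_n)^2\,d\lambda_n=o(\sigma).
\end{equation}

For common $\bh$, put $x_\bh=\hat a_n(\bh,2)$ and $y_\bh=\hat a_n(\bh,3)$. The output layer is $1$-Lipschitz, so (\ref{ellipsoid}) and (\ref{anchor}) give $x_\bh^2+y_\bh^2\le1+o(1)$. Let
\[
\mathsf l(x,y)=2\beta_n(1-x)-\alpha_ny/3.
\]
In $\mathcal J(\hat a_n)$, discard the nonnegative gap terms other than those at $(\bh,2)$ with $\bh$ common. By (\ref{I2}), (\ref{I3}) and (\ref{anchor}),
\[
\mathcal J(\hat a_n)/\sigma\ge3^{-(n-1)}\sum_{\bh\text{ common}}\mathsf l(x_\bh,y_\bh)-o(1).
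\]
On the unit disc, $\mathsf l$ has a unique minimizer $(\bar x,\bar y)$, namely the unit vector in the direction $(2\beta_n,\alpha_n/3)$. Both of its coordinates lie in $(0,1)$. The feedback $G=(0,0,\bar x,\bar y)$ belongs to $\mathcal C(n)$ by Lemma \ref{geometry}, and $\mathcal J(G)/\sigma\to\mathsf l(\bar x,\bar y)$. The sum above has $3^{n-1}$ terms, so $(x_\bh,y_\bh)\to(\bar x,\bar y)$ for every common $\bh$.

Set $\rho=2\beta_n(1-\bar x)>0$. The histories that end with $2$ have total mass $\sigma$. Those of the form $(\bh,2)$ with $\bh$ not common have mass $o(\sigma)$. Together with (\ref{anchor}), this gives
\[
\|\gap_n(\cdot,\hat a_n)-\rho\mathbf 1_2\|_{L^2(\lambda_n)}^2=o(\sigma).
\]
Finally, $\widehat Q_n=\V_n+\gap_n+E_n$, and the contribution of $E_n$ is $O(\sigma)=o(s_n)$ by (\ref{I1}).
\end{proof}

\begin{lemma}[The regression step]\label{valuestep}
Assume $(\mathrm I_n)$ and put $\Delta_n=\widehat\V_n-\V_n$. Then $\|\Delta_n\|_{L^2(\lambda_n)}=O(s_n)$. Moreover, there is $b_n>0$, depending only on $m$ and $n$, such that for every common $\bh$
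\[
\Delta_n(\bh,0)=s_n(b_n+o(1)),\qquad\Delta_n(\bh,1)=-s_n(b_n+o(1)).
\]
The constant satisfies $b_n\le\omega_n$.
\end{lemma}
\begin{proof}
Put $s=s_n$, and let $\mathcal K(f)$ be the second objective in (\ref{objectives}). The function $\widetilde\V_n$ minimizes it up to $1/M=o(s^2)$. Since $\V_n$ is a network and $\|\mathbf 1_2\|_{L^2(\lambda_n)}=s$, Lemma \ref{controlstep} gives
\begin{equation}\label{crude}
\|\widetilde\V_n-\V_n\|_{L^2(\lambda_n)}=O(s).
\end{equation}
It also shows that, whenever $\|f-\V_n\|_{L^2(\lambda_n)}=O(s)$,
\begin{equation}\label{Kexp}
\mathcal K(f)=\|f-\V_n-\rho\mathbf 1_2\|_{L^2(\lambda_n)}^2+o(s^2).
\end{equation}

For common $\bh$, define $b_\bh,x_\bh,y_\bh$ by
\[
\widetilde\V_n(\bh,0)=sb_\bh,\qquad\widetilde\V_n(\bh,1)=s(b_\bh+x_\bh),\qquad\widetilde\V_n(\bh,2)=sb_\bh+y_\bh.
\]
By (\ref{crude}), $b_\bh$ is bounded and $\widetilde\V_n(\bh,3)-\widetilde\V_n(\bh,0)\to\beta_n$. Then (\ref{ellipsoid}) gives $x_\bh^2+y_\bh^2\le\omega_n^2+o(1)$. From (\ref{values}) and (\ref{Kexp}),
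\[
\mathcal K(\widetilde\V_n)/s^2\ge3^{-(n-1)}\sum_{\bh\text{ common}}\mathsf q(b_\bh,x_\bh,y_\bh)-o(1),
\]
where
\[
\mathsf q(b,x,y)=\tfrac13b^2+\tfrac13(b+x-\omega_n)^2+(y-\rho)^2.
\]

This quadratic is strictly convex. It has a unique minimizer $(b^*,x^*,y^*)$ under the constraint $x^2+y^2\le\omega_n^2$, and $b^*=(\omega_n-x^*)/2$. We have $x^*<\omega_n$. Otherwise the minimizer would be $(0,\omega_n,0)$, with value $\rho^2$, whereas
\[
\mathsf q(0,\omega_n\cos v,\omega_n\sin v)=\rho^2-2\rho\,\omega_nv+O(v^2)\qquad\text{as }v\downarrow0.
\]
Thus $0<b^*\le\omega_n$.

Consider the function of the last label
\[
f=\big(sb^*,\ s(b^*+x^*),\ sb^*+y^*,\ \beta_n\big).
\]
For large $M$ we have $(x^*)^2+(y^*)^2+(\beta_n-sb^*)^2\le1$, so $f$ is a network by Lemma \ref{geometry}. By (\ref{Kexp}), $\mathcal K(f)/s^2\to\mathsf q(b^*,x^*,y^*)$. Hence $(b_\bh,x_\bh,y_\bh)\to(b^*,x^*,y^*)$ for every common $\bh$. Since $b^*+x^*-\omega_n=-b^*$, the assertions hold for $\widetilde\V_n$ with $b_n=b^*$.

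The truncation level is at least $\beta_n$. Truncation does not increase $|\widetilde\V_n-\V_n|$, and it eventually leaves the values at $(\bh,0)$ and $(\bh,1)$ unchanged, because they tend to zero.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{mainC}:} It remains to prove (\ref{goal}). Suppose that $(\mathrm I_n)$ holds with $2\le n<m$. For a history $\bo$ of length $n-1$,
\[
E_{n-1}(\bo,a)=\sum_{j\in\{0,1,3\}}P_j(\bo,a)\Delta_n(\bo,j)+\sum_{j\in\{0,1,3\}}(\widehat P_j-P_j)(\bo,a)\,\widehat\V_n(\bo,j).
\]
By (\ref{freq}), the supremum over $a$ of the modulus of the second sum is $O(M^{-1/2})=o(s_n)$, both in $L^2(\lambda_{n-1})$ and at each common history. The labels $0,1,3$ have mass at least $1/4$, so Lemma \ref{valuestep} gives (\ref{I1}) at date $n-1$. At a common $\bo$, the first sum is affine in $a$ with slope $O(s_n)$, which gives (\ref{I2}). If $\bo$ ends with $3$, the table shows that this slope is
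\[
\tfrac14\big(\Delta_n(\bo,1)-\Delta_n(\bo,0)\big)+O(s_n^2)=-s_n\big(b_n/2+o(1)\big).
\]
So $(\mathrm I_{n-1})$ holds with $\alpha_{n-1}=b_n/2$.

By induction, Lemma \ref{valuestep} applies at every date $1\le n<m$, and it gives
\[
\|\widehat\V_n-\V_n\|_{L^1(\lambda_n)}\ge\big(\tfrac23b_n-o(1)\big)s_n.
\]
At date $0$, all the responses equal $\widehat\V_1(1)$. Hence
\[
\widetilde\V_0=\widehat\V_1(1)+O(M^{-1/2})=s_1\big(\omega_1-b_1+o(1)\big).
\]
Since $0<b_1\le\omega_1$, truncation at the level $\V_0=s_1\omega_1$ eventually has no effect, and $|\widehat\V_0-\V_0|=s_1(b_1+o(1))$. This proves (\ref{goal}). \qed

\section{Proofs of Lemmas \ref{examples}, \ref{universal}, \ref{entropy} and \ref{deviation}}\label{prooflem}
\subsection{Proof of Lemma \ref{examples}}
Constants here depend on the data of the model. Only the bound on $\E\,\mathsf L_n$ needs proof. Since $\varepsilon<1$, the waiting times have exponential tails uniformly in $\varepsilon$. Therefore $\E(1+T_n)^j\le(Cnj)^j$ for $j\ge1$. In examples (a) and (b), condition (\ref{criterion}) holds with $K=C(1+T_n)$, and the claim follows.

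Consider (c), and put $\xi=1+\max_{j\le n}1/\Delta T_j$. By \cite[Lemma 2.1]{LOSS}, $W_l^H$ is a linear combination of the numbers $K_{H,1}(T_l,T_j)$ and $K_{H,2}(T_l,T_j)$, $1\le j<l$, with coefficients of modulus at most $2\varepsilon$. The kernels satisfy
\begin{align*}
K_{H,1}(t,s)&=c_H(s/t)^{\frac12-H}(t-s)^{H-\frac12}\le C(t-s)^{H-\frac12},\\
K_{H,2}(t,s)&=c_H(\tfrac12-H)s^{\frac12-H}\int_s^tv^{H-\frac32}(v-s)^{H-\frac12}dv\le Cs^{H-\frac12}.
\end{align*}
Hence $|W_l^H|\le Cn\varepsilon\sqrt\xi$ for $l\le n$. Since $\beta\sum_{j\le l}e^{-\beta(T_l-T_{j-1})}\Delta T_j\le1$, we obtain, on the convex hull of $\Theta$,
\[
|Z_l|\le C(1+n\varepsilon\sqrt\xi),\qquad|\nabla_\theta Z_l|\le C(1+n\varepsilon\sqrt\xi)(1+T_n)^2.
\]
The price $S_l$ is $S_0$ times a product of $l$ factors. Each factor is bounded by $C(1+T_n)$ and is Lipschitz in $\theta$ with constant $C(1+T_n)^2e^{Cn\varepsilon\sqrt\xi}$. As $\Delta Y_l=a_{l-1}\Delta S_l$, we may take
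\[
\mathsf L_n=\big(C(1+T_n)\big)^{n+2}e^{Cn\varepsilon\sqrt\xi}.
\]
The exponential maximal inequality for Brownian motion gives $\mathbb P(1/\Delta T_1>x)\le2d\,e^{-\varepsilon^2x/2}$. So $\E e^{\varepsilon^2\xi/4}\le Cn$. Since $2Cn\varepsilon\sqrt\xi\le\varepsilon^2\xi/4+4C^2n^2$, the Cauchy--Schwarz inequality yields $\log\E\,\mathsf L_n\le Cn^2$. \qed

\subsection{Proof of Lemma \ref{universal}}
Fix $\epsilon>0$. The map $\bw\mapsto\big(\bo_n^\theta(\bw,\cdot),\V_n^\theta(\bo_n^\theta(\bw,\cdot))\big)$ is Borel, with values in a separable space of continuous functions on $\A^n$. By Lusin's theorem, it is continuous on a compact set $K\subset\W^n$ of measure at least $1-\epsilon$. The set $K'=\bo_n^\theta(K\times\A^n)$ is compact, and so is the graph of $\V_n^\theta$ over $K'$. Hence $\V_n^\theta$ is continuous on $K'$.

Networks with a continuous non-polynomial activation are dense in $C(K')$ \cite{LLPS}. Choose one within $\epsilon$ of $\V_n^\theta$ on $K'$. For all large $N,\delta,\eta,R$, it belongs to $\mathcal S$ and the projection in $\iota_n$ is inactive on $K'$. After truncation its error is at most $\epsilon$ on $K'$ and at most $2$ elsewhere. Thus $\mathcal E_n^\theta\le3\epsilon$. \qed

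\subsection{Proof of Lemma \ref{entropy}}
Call $x\mapsto h(\langle e,x\rangle)$ an \emph{atom} on the unit ball of $\R^D$ if $|e|\le1$, $h$ is $1$-Lipschitz on $[-1,1]$ and $h(0)=0$. Subtracting $\psi(b_j)$ from each neuron, we can write every $g\in\mathcal S$ as
\[
g(x)=g(0)+\Lambda f(x/R),\qquad\Lambda=\delta\eta R\|\psi\|\le\Gamma,
\]
where $f$ is a convex combination of atoms, one of which may be zero. The function $\pi_I\circ g$ does not change if $g(0)$ is truncated to $[-A-\Lambda,A+\Lambda]$. This interval has an $A\Gamma u$-net with at most $C/u$ points. It therefore suffices to cover the functions $f$ by $\exp(CDu^{-2}\log(2/u))$ balls of radius $9u$, and then to rescale $u$.

\emph{Step 1: reduction of the number of atoms.} Draw $J$ independent atoms $h_j(\langle e_j,\cdot\rangle)$ according to the weights of $f$, and let $f_J$ be their average. Let $\sigma_j$ be independent random signs. The contraction theorem \cite[Theorem 4.12]{LT} states that
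\[
\E\sup_{t\in T}\Big|\sum_j\sigma_jh_j(t_j)\Big|\le2\,\E\sup_{t\in T}\Big|\sum_j\sigma_jt_j\Big|
\]
for bounded $T\subset\R^J$ and $1$-Lipschitz functions $h_j$ which vanish at $0$. Together with symmetrization, it gives
\begin{equation}\label{maurey}
\E\|f-f_J\|_\infty\le\frac4J\,\E\Big|\sum_{j=1}^J\sigma_je_j\Big|\le\frac4{\sqrt J}.
\end{equation}
Take $J=\lceil u^{-2}\rceil$, so that some $f_J$ is within $4u$ of $f$.

\emph{Step 2: discretization of the directions.} Let $\mathsf N$ be a $u$-net of the unit ball with at most $(3/u)^D$ points. Moving each $e_j$ to $\mathsf N$ changes $f_J$ by at most $u$. There remain at most $(3/u)^{DJ}$ choices of directions.

\emph{Step 3: covering for fixed directions.} Let $\chi_t=\mathbf 1_{[0,t]}$ for $t\ge0$ and $\chi_t=-\mathbf 1_{[t,0]}$ for $t<0$. In the Hilbert space $L^2([-1,1])^J$,
\[
f_J(x)=\langle y,\phi(x)\rangle,\qquad y=J^{-1/2}(h_j')_{j\le J},\qquad\phi(x)=J^{-1/2}(\chi_{\langle e_j,x\rangle})_{j\le J}.
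\]
The norm of $y$ is at most $\sqrt2$, and that of $\phi(x)$ is at most $1$. Project $y$ on the finite-dimensional span of $\phi(\mathsf N)$, and equip this span with the norm $\|y\|_*=\max_{x\in\mathsf N}|\langle y,\phi(x)\rangle|$.

The dual Sudakov inequality \cite[Section 3.3]{LT} states that the Euclidean unit ball can be covered by $\exp(Cu^{-2}(\E\|\mathsf G\|_*)^2)$ balls of radius $u$ for $\|\cdot\|_*$, where $\mathsf G$ is a standard Gaussian vector. Here $(\E\|\mathsf G\|_*)^2\le2\log(2|\mathsf N|)$. So there are $\exp(CDu^{-2}\log(2/u))$ functions of the form $f_J$, with the given directions, such that every other one is within $2u$ of one of them on $\mathsf N$. All these functions are $1$-Lipschitz, so the distance on the whole ball is at most $4u$.

The three steps give the radius $9u$ and the required cardinality. \qed

\subsection{Proof of Lemma \ref{deviation}}
We may assume that $A=1$. Let $h=1/(L^2M)$, and choose an $h$-net of the range of $v$ with at most $(3L/h)^{k'}$ points. Restricting $v$ to this net changes the supremum by at most $h(P_MK+PK)$, whose expectation is $2hPK$. The restricted class $\mathcal F$ satisfies
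\[
\log\mathcal N(\mathcal F,u)\le Hu^{-2}\log(2/u)+k'\log(3L^3M).
\]
For a class bounded by $1$, symmetrization and the truncated form of Dudley's inequality \cite[Lemma A.5]{BFT} give
\[
\E\sup_{f\in\mathcal F}|P_Mf-Pf|\le\frac C{\sqrt M}\Big(1+\int_{M^{-1/2}}^1\sqrt{\log\mathcal N(\mathcal F,u)}\,du\Big).
\]
The integral is at most $C\sqrt H\log^{3/2}M+C\sqrt{k'\log(LM)}$. \qed

\end{document}
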